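\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\def\A{\mathcal{A}} \def\E{\mathcal{E}} \def\K{\mathcal{K}}
\def\M{\mathcal{M}} \def\R{\mathcal{R}} \def\Sc{\mathcal{S}}
\def\U{\mathcal{U}} \def\MM{\mathfrak{M}}
\def\RR{\mathbb{R}} \def\CC{\mathbb{C}} \def\ZZ{\mathbb{Z}}
\def\XX{\mathbb{X}} \def\EE{\mathbb{E}}
\def\bA{\mathbf{A}} \def\bB{\mathbf{B}} \def\bE{\mathbf{E}}
\def\bF{\mathbf{F}} \def\bH{\mathbf{H}} \def\bI{\mathbf{I}}
\def\bP{\mathbf{P}} \def\bT{\mathbf{T}} \def\bZ{\mathbf{Z}}
\def\be{\mathbf{e}} \def\bx{\mathbf{x}} \def\by{\mathbf{y}}
\def\bz{\mathbf{z}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
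\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\dft}{def}

\title{On communication lower bounds for the inner solvers\\
of iterative methods for anisotropic radiative transfer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Preconditioned Richardson iterations for even-parity radiative transfer call two inner solvers: one for an anisotropic diffusion problem on each angular element, and one for a correction in low-order spherical harmonics. We study how many bits the two halves of a square or cube must exchange to solve one such problem to relative accuracy $h^4$, for linear finite elements on a uniform mesh of width $h$. For a class of three-material media that vary on the mesh scale and give condition numbers $O(\kappa)$, the answer for large $\kappa\le h^{-4}$ is $h^{1-d}\kappa^{1/4}$ up to logarithms. This holds for corrections by spherical harmonics of any fixed even order $N\ge2$. If also $\kappa\lesssim h_S^{-2}$, it holds for their piecewise constant counterparts on an angular mesh of width $h_S$, and for the diffusion problems whose direction is uniformly transversal to the spatial mesh. The lower bound needs no complexity assumption and allows arbitrary local computations. Hence iterations that exchange only an interface's worth of data per step, such as geometric multigrid, can need almost $h^{-1}$ steps, or $\min\{h^{-1},h_S^{-1/2}\}$ steps in the piecewise constant cases. In two dimensions we characterize the fixed angular spaces for which this obstruction occurs.
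\end{abstract}

\noindent\textbf{Key words.} anisotropic radiative transfer, iterative solution, multigrid, lower bounds, communication complexity

\smallskip
\noindent\textbf{AMS subject classifications.} 65F10, 65N22, 65N55, 65Y20, 68Q11

\section{Introduction}
The intensity $u(s,r)$ of radiation that travels in direction $s$ through a point $r$ of a scattering medium $R\subset\RR^d$ satisfies
\begin{equation}\label{eq:rte}
 s\cdot\nabla_r u+\sigma_t u=\sigma_s\Sc u+Q,\qquad
 (\Sc u)(s)=\frac1{4\pi}\int_S\frac{1-g^2}{|s-gs'|^3}\,u(s')\,ds',
\end{equation}
together with an inflow condition. Here $S$ is the unit sphere in $\RR^3$, $Q$ is a source, $\sigma_t=\sigma_a+\sigma_s$ is the sum of the absorption and scattering rates, and $0\le g<1$ is the Henyey--Greenstein anisotropy factor.

D\"olz, Palii and Schlottbom \cite{DPS} solve a mixed finite element discretization of \eqref{eq:rte} by a Richardson iteration with two preconditioners. The first inverts a matrix $\bE_0$ that has one diagonal block for each angular element. Each block is an anisotropic diffusion problem with $n_R$ unknowns. The second preconditioner is a Galerkin correction in discrete spherical harmonics of order $N$. Their iteration has linear complexity per step if the inner problems can be solved in $O(n_R^\gamma)$ operations with $\gamma=1$. They propose multigrid for both inner problems and leave its analysis open. In their experiments, the blocks are inverted by a sparse direct solver, for which $\gamma\le3/2$.

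In this paper we show that multigrid, and every iteration with a similar flow of data, cannot achieve $\gamma=1$ for these problems uniformly in the optical parameters and the angular mesh.

\subsection{Related work}
Most of the literature concerns the outer iteration. Convergence with the scattering ratio as rate is shown in \cite{BS,DPS,PS}. For isotropic scattering, Schlottbom recently proved much smaller rates in slabs \cite{S1} and in convex domains with constant $\sigma_t$, and gave bounds in terms of the contrast of $\sigma_t$ \cite{S2}. A loss of effectiveness at large contrast is reported in \cite{WWM}. These convergence results take the inner solvers as given.

Lower bounds for solving finite element systems usually apply to one family of algorithms. Nested dissection \cite{George} is optimal among elimination orderings \cite{HMR}, and the data movement of matrix factorizations is bounded from below in \cite{BDHS}. Isotropic scalar problems reduce to graph Laplacians and can be solved in nearly linear time \cite{BHV}. Kyng and Zhang \cite{KZ} showed that such a solver for two-dimensional trusses would solve general linear systems in nearly linear time. Their result is the closest to ours in spirit. It is conditional, and the geometry of the truss is part of the input. That elastic structures can realize essentially arbitrary responses is known from \cite{CS,GMO}.

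Unconditional bounds can be obtained by counting the bits that cross a cut, an idea of Thompson and Yao \cite{Thompson,Yao}. For dense linear algebra, quadratic lower bounds are known for exact computation \cite{LT,VWW} and for one-pass algorithms \cite{DKS}. See \cite{Ghadiri} for bounds that involve the condition number, and \cite{BHSW} for a random matrix argument that counts matrix-vector products. We need a bound for approximate solutions, unlimited interaction, many simultaneous instances and tightly controlled conditioning, and we prove it directly.

\subsection{Approach and contribution}
Both inner problems are even-parity Galerkin systems on a space $V\otimes\XX_h$. Here $V\subset L^2(S)$ has small dimension, and $\XX_h$ consists of linear finite elements on a uniform mesh of width $h=1/m$. We give each half of the medium to one processor and count the bits that are exchanged until the relative energy error is at most $h^4$. For a class of media with three materials and condition number $O(\kappa)$, and for $d\in\{2,3\}$, we prove
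\begin{equation}\label{eq:main}
 \frac{m^{d-1}\kappa^{1/4}}{C\log^{12+d}m}\le\text{optimal number of bits}
 \le C\,m^{d-1}\kappa^{1/4}\log^2m,\qquad \kappa_0\le\kappa\le m^4 .
\end{equation}
The lower bound requires a pair $G_1,G_2\in V$ of unit norm with $\|s_1G_1+s_2G_2\|\le\kappa^{-1/2}$ that is not concentrated near directions aligned with the mesh. Spherical harmonics of order $N\ge2$ contain such a pair for every $\kappa$. The piecewise constant spaces of \cite{DPS} contain one for $\kappa\lesssim h_S^{-2}$, where $h_S$ is the angular mesh width, if we exclude $N=0$ and nearly aligned angular elements.

A multigrid cycle exchanges about $m^{d-1}$ numbers. By \eqref{eq:main}, almost $\kappa^{1/4}$ cycles are needed. For $d=2$ this gives $\gamma\ge5/4$ for the discretization of \cite{DPS} with $h_S\sim h$. It gives $\gamma\ge3/2$, the exponent of nested dissection, for exact spherical harmonics and for piecewise linear angular elements. For $d=2$ we also obtain a dichotomy for every fixed $V$ and polynomially bounded coefficients. If $s_1G_1+s_2G_2=0$ has only the trivial solution in $V$, then $m^{1+o(1)}$ bits suffice. Otherwise $m^{2-o(1)}$ bits are necessary, which is as much as sending the medium.

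The proof has two parts. First, optically thin regions that touch at corners behave like hinged rigid bodies. We assemble them into a mechanism that multiplies by a dense matrix. Second, we choose this matrix such that the solution reveals how many eigenvalues of a sum of two random matrices exceed a given level, and we show that this number is expensive to compute. For matrices of order $w$, each part contributes a factor of about $w^2$ to the condition number. This is the origin of the exponent $1/4$.

The results concern a single inner problem and media that vary on the scale of the mesh. They do not contradict any theorem of \cite{DPS}, nor the optimality of multigrid for a fixed medium as $h\to0$. They give no bound on the running time of solvers that redistribute the whole medium, possibly once for all directions.

\subsection{Outline}
Section~\ref{sec:prelim} introduces the inner problems and the cost model. The media are constructed in Section~\ref{sec:media}, and the eigenvalue count is analyzed in Section~\ref{sec:count}. Section~\ref{sec:cost} contains the lower and upper bounds. We apply them to iterative solvers in Section~\ref{sec:iter} and conclude in Section~\ref{sec:concl}.

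\section{Preliminaries}\label{sec:prelim}
We work with $d=2$, as in the experiments of \cite{DPS}, and return to $d=3$ in Section~\ref{sec:3d}.

\subsection{Function spaces}
Let $R=(0,1)^2$ be divided into $m\times m$ square \emph{cells}, with $m=1/h$ even. Each cell is cut into two triangles along the direction $(1,1)$. We denote by $\XX_h$ the continuous piecewise linear functions, so that $n_R=(m+1)^2$. For $\xi\in\RR^2$ we write $s\cdot\xi=s_1\xi_1+s_2\xi_2$. An \emph{angular space} is a finite-dimensional space $V\ne\{0\}$ of even functions in $L^2(S)$. We use $\|\cdot\|$ for the norms of $L^2(S)$ and $L^2(S)^2$ and for the spectral norm of matrices, and $|\cdot|$ for the Euclidean norm.

For a fixed $\omega>0$ let
\[
 S_\omega=\{s\in S:\ |s_1s_2(s_1-s_2)|\ge\omega\},
\]
and let $(\cdot,\cdot)_\omega$ and $\|\cdot\|_\omega$ refer to $L^2(S_\omega)$. For $s\in S_\omega$, the vector $(s_1,s_2)$ is uniformly transversal to each edge direction $e\in\{(1,0),(0,1),(1,1)\}$. Therefore
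\begin{equation}\label{eq:transversal}
 \|\xi\|_\omega\le C\big(\|s\cdot\xi\|_\omega+\|e\cdot\xi\|_\omega\big)
 \qquad\text{for all }\xi\in L^2(S)^2 .
\end{equation}

\subsection{The inner problems}
As in \cite{DPS,ES}, let $\A v=s\cdot\nabla_rv$, $\M v=\sigma_tv$, $\K v=\sigma_s\Sc v$ and $\langle\R v,v\rangle=\int_{\partial R}\int_S|s\cdot n|v^2$. Given a linear functional $\ell$, we seek $u\in V\otimes\XX_h$ with
\begin{equation}\label{eq:inner}
 a(u,v)=\ell(v)\qquad\text{for all }v\in V\otimes\XX_h,
\end{equation}
where $a$ is the bilinear form of one of the operators
\[
 \E-\K=\A'(\M-\K)^{-1}\A+\M-\K+\R,\qquad
 \E_0=(1-cg)^{-1}\A'\M^{-1}\A+\M+\R .
\]
The number $c\in[0,1)$ is fixed. The first operator gives the subspace correction and the second gives the blocks of $\bE_0$. In the first, $\M-\K$ may also be inverted in the Galerkin sense, as in the mixed method. The space used for this is the tensor product of the piecewise constants in $r$ with a space of odd functions that contains all $s_iV$.

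The coefficients will be constant on each cell, so $a$ is a sum of cell contributions. We have $0\le\Sc\le1$ on even functions and $0\le\Sc\le g$ on odd functions. Hence, in all cases and on each cell,
\begin{equation}\label{eq:terms}
\begin{aligned}
 \textstyle\int\sigma_t^{-1}\|\A v\|^2&\le\text{streaming term}
   \le\textstyle(1-g)^{-1}\int\sigma_t^{-1}\|\A v\|^2,\\
 \textstyle\int\sigma_a\|v\|^2&\le\text{collision term}\le\textstyle\int\sigma_t\|v\|^2 .
\end{aligned}
\end{equation}
We write $\|v\|_a^2=a(v,v)$ and $\|\ell\|_*=\sup_{v\neq0}\ell(v)/\|v\|_a$. The solution of \eqref{eq:inner} satisfies $\ell(u)=\|u\|_a^2=\|\ell\|_*^2$. Unless stated otherwise, $C$ denotes constants that depend only on $g$, $c$ and $\omega$.

\subsection{Assumptions on the optical parameters}
Let $\MM$ be the class of all cellwise constant media with $m^{-5}\le\sigma_a\le\sigma_t\le m^5$. For $\kappa>1$, the class $\MM_\kappa$ consists of the media with the following properties. We have $\sigma_s=c\sigma_t$. Every cell is \emph{thin}, \emph{regular} or \emph{thick}, meaning that $h\sigma_t$ equals $1/\kappa$, $1$ or $\kappa$ there. Finally, every vertex belongs to a cell that is not thin. For $\kappa\le m^4$ and large $m$, we have $\MM_\kappa\subset\MM$.

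When dealing with $\MM_\kappa$, we measure lengths in units of $h$. This replaces $\sigma_t$ by $h\sigma_t$ and multiplies $a$ by a constant. Set
\[
 |v|_h^2=\sum_{\text{vertices }r}\|v(\cdot,r)\|^2,\qquad
 \Phi(v)=\int_{\text{thin cells}}\|\A v\|^2+\int_{\text{thick cells}}\|v\|^2 .
\]
By \eqref{eq:terms}, the energy of a regular cell is equivalent to the sum of $\|v\|^2$ over its vertices. The energy of a thick cell is equivalent to $\kappa$ times this sum. Since every vertex lies in one of these cells,
\begin{equation}\label{eq:energy}
 C^{-1}\big(|v|_h^2+\kappa\Phi(v)\big)\le\|v\|_a^2\le C\big(|v|_h^2+\kappa\Phi(v)\big).
\end{equation}
In particular, the matrix of \eqref{eq:inner} has condition number at most $C\kappa$ if an orthonormal basis of $V$ is used.

\subsection{Communication cost}
The vertical midline of $R$ is called the \emph{interface}. Processor~1 knows the medium to its left and processor~2 knows the medium to its right. Both know all other data, including $\ell$, and they share random bits. In a \emph{protocol} they exchange bits in any number of rounds, and local computations are free. At the end, each processor outputs the nodal values of an approximation $\tilde u$ in its half, with the interface assigned to processor~1. We require
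\begin{equation}\label{eq:tol}
 \|u-\tilde u\|_a\le m^{-4}\|u\|_a\qquad\text{with probability at least }2/3 .
\end{equation}
For a class $\MM'$ of media, $\cost(V,\MM')$ is the least number of bits with which, for every $\ell$, some protocol achieves \eqref{eq:tol} for all media in $\MM'$.

\subsection{Flexible angular spaces}
The cost depends on $V$ through the following notion.

\begin{definition}\label{def:flex}
Let $\theta(V)=\min\{\|s\cdot G\|:G\in V^2,\ \|G\|=1\}$. We call $V$ \emph{$\delta$-flexible} if there is $G\in V^2$ with $\|G\|=1$, $\|G\|_\omega\ge1/2$ and $\|s\cdot G\|\le\delta$.
\end{definition}

If $\theta(V)=0$, then $V$ is $0$-flexible for sufficiently small $\omega$. For the spaces of \cite{DPS}, consider a shape regular, quasi-uniform triangulation of $S$ that is symmetric under $s\mapsto-s$ and has maximal diameter $h_S$.

\begin{lemma}\label{lem:examples}
Let $\omega$ be sufficiently small, let $N\ge2$ be even, and let $K_S\subset S_\omega$ be a spherical element.
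\begin{enumerate}
\item[(i)] The even spherical harmonics of degree at most $N$ span a $0$-flexible space. So do the even functions that are linear in $s$ on $K_S$ and vanish outside $\pm K_S$.
\item[(ii)] The indicator function of $K_S\cup-K_S$, which defines a block of $\bE_0$, spans an $h_S$-flexible space.
\item[(iii)] Let $g>0$. The first $(N+1)(N+2)/2$ Galerkin eigenfunctions of $\Sc$ in the even piecewise constants, which define the correction of \cite{DPS}, span a $C_{g,N}h_S$-flexible space if $h_S$ is sufficiently small.
\end{enumerate}
Moreover, every space $V$ of piecewise constants has $\theta(V)\ge h_S/C$, where $C$ depends only on the regularity of the triangulation.
\end{lemma}
\begin{proof}
For (i), let $G^*$ be the normalization of $s_1(-s_2,s_1)$, and choose $\omega$ so small that $\|G^*\|_\omega\ge3/4$. In the second case, normalize the function that equals $\pm(-s_2,s_1)$ on $\pm K_S$. For (ii), multiply the normalized indicator function by a unit vector $\xi\in\RR^2$ with $s^0\cdot\xi=0$ for some $s^0\in K_S$.

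For (iii), note that the kernel of $\Sc$ is Lipschitz continuous. Thus $\Sc$ and its Galerkin approximation differ by $O(h_S)$ in norm. On even functions, $\Sc$ has a spectral gap between $g^N$ and $g^{N+2}$. Hence the spectral projections for the eigenvalues above this gap differ by $O(h_S)$, and we can project and normalize $G^*$.

Finally, for a unit vector $\xi$, the band $|s\cdot\xi|\le h_S/C$ covers at most half of any element if $C$ is large. This gives the last assertion.
\end{proof}

\section{Media that encode linear systems}\label{sec:media}
In this section $V$ is $\kappa^{-1/2}$-flexible and $G$ is as in Definition~\ref{def:flex}. A \emph{body} is a union of thin cells that is connected through edges. We will see that a function with small $\Phi$ is almost affine on each body.

\subsection{Gears and levers}
We use square \emph{tiles} of $12\times12$ cells, placed on a grid that is aligned with the interface. In coordinates centered at the tile, there are two patterns, shown in Figure~\ref{fig:tiles}. All cells that are not mentioned are regular.

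A \emph{gear} has the thick cell $[-1,0]^2$ and one body. The body is the frame $[-3,2]^2\setminus(-2,1)^2$ with the corner cell $[1,2]^2$ replaced by $[0,1]^2$, together with some of the four arms
\[
 [2,6]\times[0,1],\quad[0,1]\times[2,6],\quad[-6,-3]\times[-1,0],\quad[-1,0]\times[-6,-3].
\]
In a \emph{blocked} gear, the cell $[0,1]^2$ is thick. We still count it as part of the body.

A \emph{lever} has the thick cell $[-1,0]\times[0,1]$ and two bodies,
\begin{align*}
 \text{crank: }&\ [0,2]\times[-1,0]\ \cup\ [0,1]\times[-3,0]\ \cup\ [-1,0]\times[-6,-2],\\
 \text{beam: }&\ [-6,-2]\times[-1,0]\ \cup\ [-3,-2]\times[-1,3]\ \cup\ [-3,3]\times[2,3]\\
 &\qquad\cup\ [2,3]\times[0,3]\ \cup\ [2,6]\times[0,1].
\end{align*}
The crank meets the thick cell only in $(0,0)$ and the beam only in $(2,0)$. The beam does not meet the thick cell.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.33]
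\begin{scope}
\fill[black!30] (-3,-3) rectangle (2,-2) (-3,-2) rectangle (-2,2)
 (1,-2) rectangle (2,1) (-2,1) rectangle (1,2) (0,0) rectangle (1,1)
 (2,0) rectangle (6,1) (0,2) rectangle (1,6) (-6,-1) rectangle (-3,0)
 (-1,-6) rectangle (0,-3);
\fill (-1,-1) rectangle (0,0);
\draw[black!40,very thin] (-6,-6) grid (6,6);
\foreach \x/\y in {0/0,6/0,-6/0,0/6,0/-6} \draw[fill=white] (\x,\y) circle (0.22);
\end{scope}
\begin{scope}[xshift=17cm]
\fill[black!30] (0,-1) rectangle (2,0) (0,-3) rectangle (1,-1)
 (-1,-6) rectangle (0,-2) (-6,-1) rectangle (-2,0) (-3,0) rectangle (-2,2)
 (-3,2) rectangle (3,3) (2,1) rectangle (3,2) (2,0) rectangle (6,1);
\fill (-1,0) rectangle (0,1);
\draw[black!40,very thin] (-6,-6) grid (6,6);
\foreach \x/\y in {0/0,2/0,6/0,-6/0,0/-6} \draw[fill=white] (\x,\y) circle (0.22);
\end{scope}
\end{tikzpicture}
\caption{Left: a gear with all four arms. Right: a lever. Thin cells are grey, thick cells are black, and circles mark the points of contact.}\label{fig:tiles}
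\end{figure}

Two adjacent tiles are \emph{linked} if both have a body that reaches their common side. These bodies then meet exactly in the midpoint of that side. A \emph{network} is an arrangement of tiles in which every arm belongs to a link, and every lever is linked to gears in the west, south and east. No vertex of a network is surrounded by thin cells.

We assign a real \emph{signal} $X_t$ to each gear $t$ and consider the relations
\begin{equation}\label{eq:relations}
 X_t=X_{t'}\ \text{ (linked gears)},\qquad X_t=0\ \text{ (blocked gear)},\qquad
 X_W+X_S=2X_E\ \text{ (lever)},
\end{equation}
where the subscripts $W,S,E$ denote the three neighbors of the lever. The \emph{defect} $\dft(X)$ is the Euclidean norm of the vector of all residuals in \eqref{eq:relations}.

Give the tiles signs $\epsilon_t=\pm1$ in a checkerboard pattern. For $v\in V\otimes\XX_h$, let $\Gamma_t\in V^2$ be the gradient of $v$ on the lower triangle of the cell $[0,1]^2$ of the gear $t$, and define
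\[
 X_t(v)=\epsilon_t\,(\Gamma_t,G)_\omega/\|G\|_\omega^2 .
\]

\begin{lemma}\label{lem:mechanism}
Let a medium in $\MM_\kappa$ contain a network.
\begin{enumerate}
\item[(i)] Every $v$ satisfies $|X(v)|\le C\|v\|_a$ and $\dft(X(v))\le C\kappa^{-1/2}\|v\|_a$.
\item[(ii)] If $\dft(X)=0$, then $X=X(v)$ for some $v$ with $\|v\|_a\le C|X|$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The first bound follows from \eqref{eq:energy}. For the second, fix a relation, and let $\Phi_0$ be the part of $\Phi(v)$ that stems from the at most four tiles involved. We write $\approx$ for equality up to an error of $\|\cdot\|_\omega$-norm at most $C\Phi_0^{1/2}$.

On thick cells, $v\approx0$ and $\nabla v\approx0$. This settles the relation for blocked gears. On every triangle of a body, $s\cdot\nabla v\approx0$. The jump of $\nabla v$ across an edge has no tangential component. By \eqref{eq:transversal}, it is therefore $\approx0$ for each interior edge of a body. Since bodies have bounded size, $v$ is affine on each of them up to $\approx$. On a gear with center $o$, the contact with the thick cell gives $v(r)\approx\Gamma_t\cdot(r-o)$. The same holds on a crank, with some gradient $\Gamma_0$.

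If two linked gears have centers $o$ and $o+12e$, evaluation at their common point gives $e\cdot(\Gamma_t+\Gamma_{t'})\approx0$. Hence $\Gamma_{t'}\approx-\Gamma_t$ by \eqref{eq:transversal}. In the same way, $\Gamma_0\approx-\Gamma_S$ for a lever. With $e=(1,0)$, we thus have
\[
 v(-6,0)\approx6\,e\cdot\Gamma_W,\qquad v(2,0)\approx-2\,e\cdot\Gamma_S,\qquad
 v(6,0)\approx-6\,e\cdot\Gamma_E .
\]
These three points lie on the beam, so $v(2,0)\approx\frac13v(-6,0)+\frac23v(6,0)$. It follows that $e\cdot(\Gamma_W+\Gamma_S-2\Gamma_E)\approx0$, and \eqref{eq:transversal} gives $\Gamma_W+\Gamma_S\approx2\Gamma_E$.

Adjacent tiles have opposite signs, and the three neighbors of a lever have equal signs. Thus each residual in \eqref{eq:relations} is at most $C\Phi_0^{1/2}$. Summation gives $\dft(X(v))^2\le C\Phi(v)$, and we apply \eqref{eq:energy}.

(ii) Put $\Gamma_t=\epsilon_tX_tG$. In the coordinates of each tile, define $v=\Gamma_t\cdot r$ on the body of a gear, $v=-\Gamma_S\cdot r$ on a crank, and
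\[
 v=3\,e\cdot(\Gamma_W-\Gamma_E)-\tfrac12(\Gamma_W+\Gamma_E)\cdot r,\qquad e=(1,0),
\]
on a beam. Set $v=0$ at all other vertices. By \eqref{eq:relations}, these definitions agree at all points of contact, and $v$ vanishes on thick cells. On each body, $\nabla v$ is a multiple of $G$. Hence $|v|_h^2\le C|X|^2$ and $\Phi(v)\le C\|s\cdot G\|^2|X|^2\le C\kappa^{-1}|X|^2$. The claim follows from \eqref{eq:energy}.
\end{proof}

\subsection{Matrix-vector products}
A chain of linked gears is a wire, which may bend and branch. A lever computes the average of two signals. If one of its neighbors is blocked, it halves, doubles or negates a signal, so we can also add. Two wires with signals $\xi$ and $\eta$ can be crossed by the planar arrangement of three levers that computes
\[
 \mu=(\xi+\eta)/2,\qquad\eta'=2\mu-\xi,\qquad\xi'=2\mu-\eta .
\]
This is the classical planar crossover \cite{McColl}. The lever relation is symmetric in $W$ and $S$, so both cyclic orders of its three wires are available. Hence every fixed planar diagram of these operations can be drawn with a bounded number of tiles.

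We say that a network is \emph{split} according to $(\bF_1,\bF_2)$ if it lies in a square bisected by the interface, its left half depends only on $\bF_1$, and its right half depends only on $\bF_2$. The two powers of $b$ in the next lemma are needed for the sharp exponent in \eqref{eq:main}.

\begin{lemma}\label{lem:crossbar}
Let $\bF_1,\bF_2\in(2^{-\beta}\ZZ)^{q\times q}$, $\beta\geq1$, have norm less than one. There is a network, split according to $(\bF_1,\bF_2)$, in a square of side $b\le Cq\beta$. It has $q$ terminal gears to the left of the interface, whose signals we collect in $\bx\in\RR^q$. The square and the terminals depend only on $q$ and $\beta$, and the following holds.
\begin{enumerate}
\item[(i)] All signals $X$ satisfy $|(\bF_1+\bF_2)\bx|\le C\sqrt b\,\dft(X)$.
\item[(ii)] Every $\bx$ with $(\bF_1+\bF_2)\bx=0$ extends to signals with $\dft(X)=0$ and $|X|\le C\sqrt b\,|\bx|$.
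\end{enumerate}
\end{lemma}
\begin{proof}
For $\alpha=\pm\sum_{l=1}^\beta\alpha_l2^{-l}$ with $\alpha_l\in\{0,1\}$, we first build a block that maps inputs $(\xi,\eta)$ to outputs $(\xi,\eta+\alpha\xi)$. The signal $\xi$ runs downwards and $\eta$ runs horizontally. Along the wire for $\xi$, start with $\mu=0$ and apply $\mu\leftarrow(\mu+\alpha_l\xi)/2$ for $l=\beta,\dots,1$. Then negate $\mu$ if necessary, add it to $\eta$, and cross the two wires. The block uses $O(\beta)$ tiles inside a square of side $O(\beta)$. Its exact signals are bounded by $C(|\xi|+|\eta|)$. Each residual enters the outputs with a bounded coefficient, since the averaging steps do not amplify errors. By the Cauchy--Schwarz inequality, the outputs are therefore correct up to $C\sqrt\beta$ times the defect of the block.

Place a $q\times q$ array of blocks for the entries of $\bF_1$ to the left of the interface, and one for $-\bF_2$ to the right. Number the columns by their distance from the interface and the rows from the top. Join the tops of the two $j$th columns by a wire. These wires form nested arches, and the $j$th terminal lies on the $j$th arch. In each row, the horizontal signal starts at a blocked gear at the outer end and runs to the interface. There it is linked to its counterpart from the other side. The network fits in a square of side $b=C_0q\beta$ with an absolute constant $C_0$.

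(i) Consider the left array. Let $\bx^i$ be the vector of vertical signals that enter row $i$, and let $\bx^0=\bx$. Let $\varepsilon_0$ be the defect of the arches and $\varepsilon_i$ that of row $i$. Then $|\bx^1-\bx^0|\le C\sqrt b\,\varepsilon_0$ and $|\bx^{i+1}-\bx^i|\le C\sqrt\beta\,\varepsilon_i$ for $i\geq1$. The output of row $i$ differs from $(\bF_1\bx^i)_i$ by at most $C\sqrt{q\beta}\,\varepsilon_i$. If $\bP_{>l}$ denotes the projection onto the coordinates $l+1,\dots,q$, then
\[
 \big((\bF_1\bx^i)_i\big)_{i=1}^q-\bF_1\bx=\sum_{l=0}^{q-1}\bP_{>l}\bF_1(\bx^{l+1}-\bx^l).
\]
The right-hand side has norm at most $\sum_l|\bx^{l+1}-\bx^l|\le C\sqrt b\,\dft(X)$. Hence the vector of outputs equals $\bF_1\bx$ up to $C\sqrt b\,\dft(X)$. The same holds on the right with $-\bF_2\bx$. The two output vectors differ by at most $\dft(X)$.

(ii) Evaluate all blocks exactly. The links at the interface are satisfied because $\bF_1\bx=-\bF_2\bx$. The horizontal signals that enter column $j$ form the vector $\bF_1\bP_{>j}\bx$ or $-\bF_2\bP_{>j}\bx$, which has norm at most $|\bx|$. Summing over all blocks and arches gives $|X|^2\le Cq\beta|\bx|^2$.
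\end{proof}

\subsection{The response to a local source}
We now combine the two lemmas and remove the restriction to dyadic entries.

\begin{lemma}\label{lem:response}
Let $\bF_1,\bF_2\in\RR^{q\times q}$ have norm at most $1/4$, let $\bF=\bF_1+\bF_2$, and let $\kappa\ge4q$. There is a network, split according to $(\bF_1,\bF_2)$, in a square of side $b\le Cq\log\kappa$, and a gear $t$ to the left of the interface, with the following properties. The square and $t$ depend only on $q$ and $\kappa$. For every medium in $\MM_\kappa$ that contains the network, the functional $\ell(v)=X_t(v)$ satisfies:
\begin{enumerate}
\item[(i)] If $|x_1|\le\alpha_1|\bF\bx|+\alpha_0|\bx|$ for all $\bx\in\RR^q$, then $\|\ell\|_*^2\le C(\alpha_1^2\,b/\kappa+\alpha_0^2)$.
\item[(ii)] If $\bF\bx=0$ and $x_1=1$, then $\|\ell\|_*^2\ge1/(Cb|\bx|^2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\beta=2\lceil\log_2\kappa\rceil$ and $\varepsilon=2^{-\beta/2}\le1/\kappa$. Truncate the entries of $\bF_i$ after $\beta$ binary digits to obtain $\tilde\bF_i$. Then $\tilde\bF=\tilde\bF_1+\tilde\bF_2$ satisfies $\|\tilde\bF-\bF\|\le2q\varepsilon^2\le\varepsilon$. Apply Lemma~\ref{lem:crossbar} to $[\tilde\bF_1,\ \varepsilon\bI]$ and $[\tilde\bF_2,\ 0]$, padded with zero rows. Denote the terminal signals by $(\bx,\bx')\in\RR^{2q}$, and let $t$ be the first terminal.

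For the signals of any $v$, parts (i) of Lemmas~\ref{lem:mechanism} and~\ref{lem:crossbar} give $|\bx|+|\bx'|\le C\|v\|_a$ and
\[
 |\bF\bx|\le|\tilde\bF\bx+\varepsilon\bx'|+\varepsilon(|\bx|+|\bx'|)\le C\sqrt{b/\kappa}\,\|v\|_a .
\]
Since $\ell(v)=x_1$, this proves (i). For (ii), set $\bx'=-\tilde\bF\bx/\varepsilon$, so that $|\bx'|\le|\bx|$. Parts (ii) of the two lemmas give $v$ with $\ell(v)=1$ and $\|v\|_a^2\le Cb|\bx|^2$.
\end{proof}

\section{Counting eigenvalues}\label{sec:count}
The Hermitian $w\times w$ matrices with $\langle\bA,\bB\rangle=\tr(\bA\bB)$ form a Euclidean space of dimension $w^2$. Let $\bA$ and $\bB$ be independent standard Gaussian vectors in this space, that is, GUE matrices. Then $\bH=(\bA+\bB)/\sqrt2$ is a GUE matrix as well. We define
\[
 \bZ=\bH/\sqrt w-\bI,\qquad f=\text{number of positive eigenvalues of }\bZ .
\]
We use three known facts.
\begin{enumerate}
\item[(G1)] The mean eigenvalue density $p_w$ of $\bH/\sqrt w$, normalized to mass one, is continuous. It converges to $\sqrt{4-x^2}/(2\pi)$ uniformly on compact subsets of $(-2,2)$ \cite{GT}.
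\item[(G2)] $\Var f\le C\log w$ for $w\ge2$ \cite{Gustavsson}.
\item[(G3)] $\Pr(\|\bA\|>3\sqrt w)\le Ce^{-w/C}$; see, e.g., \cite{AGZ}.
\end{enumerate}

\subsection{The cost of the count}
The count $f$ is correlated with $\langle\bA,\bB\rangle$, and a short conversation reveals little about an inner product. The latter principle underlies the lower bound for the gap-Hamming problem \cite{CR}; see also \cite{HLPS}. We use it through conditional variances, in the spirit of \cite{SS}.

\begin{lemma}\label{lem:info}
Let $w$ be sufficiently large, and let $(\bA_i,\bB_i,f_i)$, $1\le i\le L$, be independent copies of $(\bA,\bB,f)$. Processor~1 holds all $\bA_i$ and processor~2 holds all $\bB_i$. Suppose that a protocol announces numbers $\hat f_i$ with $\Pr(\hat f_i\ne f_i)\le(\log w)^{-5/2}$ for all $i$. Then it exchanges at least $Lw^2/(C\log^2w)$ bits.
\end{lemma}
\begin{proof}
By averaging, we can fix the random bits such that at least half of the indices have error probability at most $\varepsilon=2(\log w)^{-5/2}$. Let $\Pi$ be the transcript. We fix one of these indices, drop it from the notation, and put $Y=\langle\bA,\bB\rangle/w$ and $\bar Y=\EE[Y|\Pi]$. Then $\EE Y=0$, $\EE Y^2=1$ and $\EE Y^4\le9$.

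\emph{Step 1: $\bar Y$ is not small.} The matrix $\bH'=(\bA-\bB)/\sqrt2$ is independent of $\bH$, and $2wY=\langle\bH,\bH\rangle-\langle\bH',\bH'\rangle$. Regard $f$ as a function of $\bH$. Differentiating the Gaussian density of $t\bH$ with respect to $t$ gives
\[
 2w\,\EE[fY]=\EE\big[f\,(\langle\bH,\bH\rangle-w^2)\big]
 =\frac{d}{dt}\EE f(t\bH)\Big|_{t=1}
 =\frac d{dt}\,w\!\int_{1/t}^\infty p_w\,\Big|_{t=1}=w\,p_w(1).
\]
By (G1), $\EE[fY]\ge1/8$ for large $w$.

On transcripts with conditional error probability above $1/2$, replace $\hat f$ by $\EE f$. The error probability is then at most $3\varepsilon$. Moreover $(\hat f-\EE f)^2\le2\,\EE[(f-\EE f)^2|\Pi]$, and so $\EE(f-\hat f)^2\le9\Var f$. By H\"older's inequality and (G2),
\[
 \tfrac18\le\EE[(\hat f-\EE f)\bar Y]+\EE[(f-\hat f)Y]
 \le C\sqrt{\log w}\,\big((\EE\bar Y^2)^{1/2}+\varepsilon^{1/4}\big).
\]
Since $\varepsilon^{1/4}\sqrt{\log w}\to0$, we obtain $\EE\bar Y^2\ge1/(C\log w)$.

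\emph{Step 2: $\bar Y$ is controlled by information.} The inputs that produce a given transcript form a product set. Hence $\bA$ and $\bB$ are independent given $\Pi$. Let $\Sigma_A,\Sigma_B$ be their conditional covariance operators, and let $D_A,D_B$ be the positive parts of $I-\Sigma_A$ and $I-\Sigma_B$. Then $0\le I-D_A\le\Sigma_A$, and likewise for $\bB$. Therefore
\[
 w^2\Var(Y|\Pi)\ge\tr(\Sigma_A\Sigma_B)\ge\tr\big((I-D_A)(I-D_B)\big)\ge w^2-\tr D_A-\tr D_B .
\]
Taking expectations gives $w^2\,\EE\bar Y^2\le\EE\tr D_A+\EE\tr D_B$.

Let $I_A$ be the mutual information of $\bA$ and $\Pi$. Gaussians maximize the entropy for a given covariance, and $\EE\tr\Sigma_A\le w^2$. Using also $x-1-\log x\ge\frac12\max\{1-x,0\}^2$, we find
\[
 I_A\ge-\tfrac12\EE\log\det\Sigma_A\ge\tfrac12\EE\tr(\Sigma_A-I-\log\Sigma_A)
 \ge\tfrac14\EE\tr D_A^2\ge\frac{(\EE\tr D_A)^2}{4w^2}.
\]
The same holds for $\bB$. Together with Step~1, this gives
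\[
 I_A+I_B\ge\tfrac18w^2(\EE\bar Y^2)^2\ge w^2/(C\log^2w).
\]

All $2L$ matrices are independent. So the sum of their mutual informations with $\Pi$ is at most the entropy of $\Pi$, which is at most the number of bits.
\end{proof}

\subsection{Reduction to the inner problem}
We recover $f$ as the rank of a rational approximation to a spectral projection, a device familiar from contour integral eigensolvers \cite{SaSu}. The two cases of Lemma~\ref{lem:response} are certified by two vectors, like the positive and negative witnesses of a span program \cite{Reichardt}. Both vectors are spread over many eigenvectors of $\bZ$. For this reason, the small eigenvalues of $\bZ$ cost only logarithmic factors.

\begin{lemma}\label{lem:test}
Let $\kappa$ be sufficiently large, let $V$ be $\kappa^{-1/2}$-flexible, and set $\Lambda=\lceil\log\kappa\rceil$ and $w=\lfloor\kappa^{1/4}\Lambda^{-7}\rfloor$. For $1\le k\le w$ there are matrices $\bF_1=\bF_1(\bA,k)$ and $\bF_2=\bF_2(\bB)$, of a fixed order $q\le Cw\Lambda^2$ and of norm at most $1/4$, with the following property. With probability at least $1-C\Lambda^{-3}$, the functional of Lemma~\ref{lem:response} satisfies
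\begin{equation}\label{eq:test}
 \|\ell\|_*^2\ge3\kappa^{-1/2}\ \text{ for all }k\le f,\qquad
 \|\ell\|_*^2\le\kappa^{-1/2}\ \text{ for all }k>f,
\end{equation}
in every medium of $\MM_\kappa$ that contains the corresponding network.
\end{lemma}
\begin{proof}
\emph{Step 1: a rational function.} Let $\zeta$ run through the poles $\pm\mathrm ie^{j/\Lambda}$ with $j\in\ZZ$, $|j|\le2\Lambda^2$. For real $t\neq0$ set
\[
 \varphi(t)=\frac12+\frac1{2\pi\Lambda}\sum_\zeta\frac{|\zeta|}{t-\zeta}
 =\frac12+\frac{\operatorname{sign}t}{2\pi\Lambda}\sum_{|j|\le2\Lambda^2}\sech(j/\Lambda-\log|t|).
\]
The Fourier transform of $\sech$ is $\pi\sech(\pi\xi/2)$. By Poisson summation, the last sum extended over all $j\in\ZZ$ equals $\pi\Lambda(1+O(e^{-\pi^2\Lambda}))$. For $|\log|t||\le\Lambda$, the omitted terms contribute $O(\Lambda e^{-\Lambda})$. Hence
\begin{equation}\label{eq:filter}
 |\varphi(t)-1_{t>0}|\le C/\kappa\qquad\text{for }1/\kappa\le|t|\le\kappa .
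\end{equation}

\emph{Step 2: the linear system.} Define $\mu_\zeta>0$ by $\mu_\zeta^2=|\zeta|/(2\pi\Lambda(1+|\zeta|))$, so that $\sum_\zeta\mu_\zeta^2\le C\Lambda$. Let $\bP_k$ be the orthogonal projection of $\CC^w$ onto the first $k$ coordinates. For unknowns $x_1\in\RR$ and $\by,\bz_\zeta\in\CC^w$, consider the residuals
\[
 \rho_\zeta=\frac{\bZ-\zeta}{1+|\zeta|}\bz_\zeta-\mu_\zeta\by,\qquad
 \rho_0=\bP_k\Big(\frac12\by+\sum_\zeta\mu_\zeta\bz_\zeta\Big)-x_1\be_1 .
\]
Splitting into real and imaginary parts and adding a zero row, we write them as $\rho=\Lambda\bF\bx$. The matrix $\bF$ is square, of order $q\le Cw\Lambda^2$. Let $\bF_2$ collect the terms that contain $\bB$, and let $\bF_1=\bF-\bF_2$. If $\|\bA\|,\|\bB\|\le3\sqrt w$, then $\|\bF_i\|\le C\Lambda^{-1/2}\le1/4$. If the bound for $\bA$ or $\bB$ fails, we replace the corresponding $\bF_i$ by zero.

Put $\bT_\zeta=\mu_\zeta(1+|\zeta|)(\bZ-\zeta)^{-1}$ and $\bT=\sum_\zeta\bT_\zeta^*\bT_\zeta=\sum_\zeta\bT_\zeta\bT_\zeta^*$. Then $\rho_\zeta=0$ is equivalent to $\bz_\zeta=\bT_\zeta\by$. In general, eliminating $\bz_\zeta$ gives
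\begin{equation}\label{eq:elim}
 x_1\be_1=\bP_k\Big(\varphi(\bZ)\by+\sum_\zeta\bT_\zeta\rho_\zeta\Big)-\rho_0 .
\end{equation}

\emph{Step 3: a likely event.} By (G1), $\EE f/w\to\frac13-\frac{\sqrt3}{4\pi}\approx0.196$, and $p_w\le C$ on $[\frac12,\frac32]$. Hence, by (G1)--(G3), the following holds with probability $1-O(\Lambda^{-3})$: we have $\|\bA\|,\|\bB\|\le3\sqrt w$ and $w/10\le f\le w/2$, and all eigenvalues of $\bZ$ have modulus in $[1/\kappa,\kappa]$.

The bound on $p_w$ also gives $t(1+t)\,\EE\tr(\bZ^2+t^2)^{-1}\le Cw$ for all $t>0$. For $t\le1$ this follows from $\int t/(x^2+t^2)\,dx=\pi$, since eigenvalues of modulus above $1/2$ contribute $O(1)$ each. For $t>1$ it is immediate. Summing over the poles yields $\EE\tr\bT\le C\Lambda w$.

Let $\U$ be the positive spectral subspace of $\bZ$. By unitary invariance, given the eigenvalues, $\U$ is uniformly distributed among the subspaces of dimension $f$. Almost surely there are unit vectors, unique up to a phase,
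\[
 \by^+\in\U\cap\operatorname{span}\{\be_1,\be_{f+1},\dots,\be_w\},\qquad
 \by^-\in\U^\perp\cap\operatorname{span}\{\be_1,\dots,\be_{f+1}\}.
\]
Each spans a uniformly distributed line in the respective coordinate subspace. The first entry of a uniform unit vector in $\CC^n$ has squared modulus below $t$ with probability $1-(1-t)^{n-1}\le nt$.

Given $\U$ and the eigenvalues, the law of $\bZ$ is still invariant under the unitary maps that preserve $\U$. So the conditional expectations of $(\by^+)^*\bT\by^+$ and $(\by^-)^*\bT\by^-$ are at most $\tr\bT/f$ and $\tr\bT/(w-f)$. By Markov's inequality, we may thus assume, after excluding a further event of probability $O(\Lambda^{-3})$, that
\begin{equation}\label{eq:witness}
 |y_1^\pm|^2\ge\frac1{w\Lambda^3},\qquad(\by^\pm)^*\bT\by^\pm\le\Lambda^4 .
\end{equation}

\emph{Step 4: the two cases.} In Lemma~\ref{lem:response} we have $b\le Cw\Lambda^3$. Let $k\le f$. By \eqref{eq:filter}, $\varphi(\bZ)\ge1/2$ on $\U$, so there is $\by\in\U$ with $\varphi(\bZ)\by=\by^+/y_1^+$. With $x_1=1$ and $\bz_\zeta=\bT_\zeta\by$, all residuals vanish. Since $\bT$ commutes with $\varphi(\bZ)$, \eqref{eq:witness} gives
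\[
 |\bx|^2=1+\by^*(\bI+\bT)\by\le1+4w\Lambda^3(1+\Lambda^4).
\]
Lemma~\ref{lem:response}(ii) shows that $\|\ell\|_*^2\ge1/(Cw^2\Lambda^{10})\ge\Lambda^4\kappa^{-1/2}/C$.

Let $k>f$. Then $\bP_k\by^-=\by^-$, and $|\varphi(\bZ)\by^-|\le C/\kappa$ by \eqref{eq:filter}. Taking the inner product of \eqref{eq:elim} with $\by^-$ gives, for all $\bx$,
\[
 |x_1|\,|y_1^-|\le\big(1+(\by^-)^*\bT\by^-\big)^{1/2}\Lambda|\bF\bx|+C\kappa^{-1}|\bx| .
\]
Thus Lemma~\ref{lem:response}(i) applies with $\alpha_1^2\le2w\Lambda^9$ and $\alpha_0^2\le Cw\Lambda^3\kappa^{-2}$. It gives $\|\ell\|_*^2\le Cw^2\Lambda^{12}/\kappa\le C\Lambda^{-2}\kappa^{-1/2}$. For large $\kappa$, the two estimates imply \eqref{eq:test}.
\end{proof}

\section{Communication cost of the inner problems}\label{sec:cost}

\subsection{Lower bound}
We place many independent networks along the interface. The regular material between them is absorbing, so they hardly interact.

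\begin{theorem}\label{thm:lower}
There are constants $\kappa_0$ and $C$, depending only on $g$, $c$ and $\omega$, such that for $\kappa_0\le\kappa\le m^4$ and every $\kappa^{-1/2}$-flexible angular space $V$,
\[
 \cost(V,\MM_\kappa)\ge\frac{m\,\kappa^{1/4}}{C\log^{14}m}.
\]
\end{theorem}
\begin{proof}
Let $\Lambda$, $w$ and $b\le Cw\Lambda^3$ be as in Lemma~\ref{lem:test}. Let $D=\lceil C_1\log m\rceil$, with $C_1$ chosen below. Place $L$ squares of side $b$ along the interface, at distance at least $D$ from each other and from $\partial R$. For large $\kappa_0$ we have $b+2D\le m$, and we can take $L\ge m/(Cw\log^3m)$.

Given $\bA_i$, $\bB_i$ and thresholds $k_i$, fill the $i$th square with the network for $\bF_1(\bA_i,k_i)$ and $\bF_2(\bB_i)$. Let all other cells be regular. This medium belongs to $\MM_\kappa$, and each processor can build its half without communication. Let $\ell_i$ be the functional of the $i$th network, and let $u_i$ solve \eqref{eq:inner} for $\ell_i$. The right-hand side $\ell=\sum_i\ell_i$ does not depend on the matrices or the thresholds. By Lemma~\ref{lem:mechanism}(i), $\|\ell_i\|_*\le C$ and $\|\ell\|_*\le C\sqrt L$.

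We first estimate $\ell_i(u_j)$ for $i\ne j$. For $0\le t\le D$, let $R_t$ be the closed $j$th square enlarged by $t$ layers of cells. Let $E(t)$ be the energy of $u_j$ in the cells outside $R_t$. For $t<D$, let $v$ agree with $u_j$ at the vertices in $R_t$ and vanish at all others. Then $a(u_j,v-u_j)=\ell_j(v-u_j)=0$, and so $\|u_j\|_a\le\|v\|_a$.

Outside $R_t$, the function $v$ is supported in one layer of regular cells. There its energy is at most $C$ times that of $u_j$. Hence $E(t)\le C(E(t)-E(t+1))$, which gives $E(D)\le C(1-1/C)^D$. The vertices on which $\ell_i$ depends belong to thick or regular cells of the $i$th square. Therefore $|\ell_i(u_j)|\le CE(D)^{1/2}\le m^{-6}$ if $C_1$ is large.

If $\tilde u$ satisfies \eqref{eq:tol}, it follows from $L\le m^2$ that
\[
 \big|\ell_i(\tilde u)-\|\ell_i\|_*^2\big|\le Lm^{-6}+Cm^{-4}\sqrt L<m^{-2}\le\kappa^{-1/2}.
\]
Processor~1 can evaluate $\ell_i(\tilde u)$ and compare it with $2\kappa^{-1/2}$. This decides whether $k_i\le f_i$, simultaneously for all $i$ for which \eqref{eq:test} holds.

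A binary search with $O(\log m)$ stages now determines these $f_i$. We repeat each stage $O(\log m)$ times and take majorities, so that failures of the protocol affect the outcome with probability at most $1/m$. Finally, processor~1 announces its $L$ results. Each is wrong with probability at most $C\Lambda^{-3}+1/m\le(\log w)^{-5/2}$. By Lemma~\ref{lem:info},
\[
 C\log^2m\cdot\cost(V,\MM_\kappa)+CL\log w\ge\frac{Lw^2}{C\log^2w}.
\]
For large $\kappa_0$, the second term on the left is at most half of the right-hand side. The assertion follows from $Lw\ge m/(C\log^3m)$ and $w\ge\kappa^{1/4}/(C\log^7m)$.
\end{proof}

\subsection{Upper bounds}
Both protocols of this subsection use the Chebyshev iteration with rounded messages. A perturbation of its three-term recurrence is propagated by Chebyshev polynomials of the second kind. Errors of size $\varepsilon$ in each of $n$ steps therefore change the result by $O(n^2\varepsilon)$. All norms that occur are equivalent up to powers of $m$. After normalizing $\ell$, it thus suffices to transmit $O(\log m)$ bits per number.

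The first protocol is the overlapping Schwarz method with its standard analysis \cite{TW}. It shows that Theorem~\ref{thm:lower} is sharp up to logarithms.

\begin{theorem}\label{thm:upper}
For every angular space $V$ and $1<\kappa\le m^4$, we have $\cost(V,\MM_\kappa)\le Cm\kappa^{1/4}\log^2m$, where $C$ depends only on $g$, $c$ and $\dim V$.
\end{theorem}
\begin{proof}
Let $D=\lceil\kappa^{1/4}\rceil$. The processors exchange the materials of all cells within distance $D$ of the interface, which takes $O(mD)$ bits. If $D\ge m/2$, nothing else is needed. Otherwise, let $\Sigma_1$ and $\Sigma_2$ be the vertical lines at distance $D$ to the right and to the left of the interface.

Given values on $\Sigma_1$, processor~1 solves \eqref{eq:inner} to the left of $\Sigma_1$ and sends the values on $\Sigma_2$. Processor~2 solves to the right of $\Sigma_2$ and returns the values on $\Sigma_1$. Let $P_i$ be the $a$-orthogonal projection whose kernel consists of the functions that vanish on $\Sigma_i$. If we identify values on $\Sigma_1$ with elements of the range of $P_1$, then the error propagates by $P_1P_2$. This operator is self-adjoint and nonnegative on that range.

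Let $\chi$ be the piecewise linear function of $r_1$ that is $0$ left of $\Sigma_2$ and $1$ right of $\Sigma_1$. For $v=P_1v$, let $v_2$ be the nodal interpolant of $\chi v$. On each cell, $\chi$ differs from a constant in $[0,1]$ by at most $1/D$. The energy of any cell is at most $C\kappa$ times the sum of the squared nodal values. Hence, by \eqref{eq:energy},
\[
 \|v_2\|_a^2\le2\|v\|_a^2+C\kappa D^{-2}|v|_h^2\le C\kappa^{1/2}\|v\|_a^2 .
\]
Since $v-v_2$ vanishes on $\Sigma_1$ and $v_2$ vanishes on $\Sigma_2$, we have $\|v\|_a^2=a(v,v_2)=a(v-P_2v,v_2)$. This gives $\|v-P_2v\|_a^2\ge\|v\|_a^2/(C\kappa^{1/2})$. So the spectrum of $P_1P_2$ lies in $[0,1-1/(C\kappa^{1/2})]$. With Chebyshev acceleration, $O(\kappa^{1/4}\log m)$ steps suffice. Each step transmits $O(m)$ numbers.
\end{proof}

For spaces that are far from flexible, the contrast plays no role. The proof combines the reduction to graph Laplacians from \cite{BHV} with the sparsification theorem of \cite{BSS}: every weighted graph on $n$ vertices has a reweighted subgraph with $O(n)$ edges whose Laplacian is spectrally equivalent to the original one within a factor $2$.

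\begin{theorem}\label{thm:rigid}
If $\theta=\theta(V)\ge1/m$, then $\cost(V,\MM)\le C\theta^{-1}m\log^2m$, where $C$ depends only on $g$ and $\dim V$.
\end{theorem}
\begin{proof}
Define $a_0$ from $a$ by replacing the streaming term with $\int_R\sigma_t^{-1}\|\nabla v\|^2$ and the boundary term with $\int_{\partial R}\|v\|^2$. By \eqref{eq:terms} and $(s\cdot n)^2\le|s\cdot n|\le1$, we have $\theta^2a_0\le a\le(1-g)^{-1}a_0$.

In an orthonormal basis of $V$ that diagonalizes the form of $\Sc$, the form $a_0$ decouples into scalar diffusion-reaction problems. Lumping the volume and boundary mass matrices changes it by a bounded factor. The mesh has no obtuse angles, so each scalar matrix is then a graph Laplacian plus a nonnegative diagonal. The same is true for the Schur complement of each half of $R$ on the interface.

Each processor sparsifies its Schur complements and sends them, using $O(m\log m)$ bits. Both then know a preconditioner for the interface Schur complement of $a$ with condition number at most $C\theta^{-2}$. The Chebyshev iteration needs $O(\theta^{-1}\log m)$ steps, and each step transmits $O(m)$ numbers. The interior values are computed locally.
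\end{proof}

We can now classify the angular spaces.

\begin{corollary}\label{cor:dichotomy}
Let $d=2$, fix an angular space $V$, and let $m\to\infty$. If $\theta(V)>0$, then $\cost(V,\MM)=O(m\log^2m)$. If $\theta(V)=0$, then $\cost(V,\MM)=m^{2+o(1)}$. For the correction by spherical harmonics of even order $N$, the first case occurs if and only if $N=0$.
\end{corollary}
\begin{proof}
Use Theorem~\ref{thm:rigid} in the first case, and Theorem~\ref{thm:lower} with $\kappa=m^4$ in the second. For the upper bound in the second case, send $\sigma_a$ and $\sigma_s$ with $O(\log m)$ bits per cell. The rounding changes $a$ by a relative amount of at most $m^{-5}$. The last assertion follows from Lemma~\ref{lem:examples}(i) and $\theta=1/\sqrt3$ for $N=0$.
\end{proof}

\subsection{Three space dimensions}\label{sec:3d}
Let $R=(0,1)^3$, and cut each of the $m^3$ cubic cells into six tetrahedra along the diagonal $(1,1,1)$. The faces then have the normals $e_i$ and $e_i-e_j$. Let $S_\omega$ be the set of directions with $|s\cdot n|\ge\omega$ for all these normals $n$. We keep all other definitions and regard $G\in V^2$ as $(G_1,G_2,0)$. Parts (i)--(iii) of Lemma~\ref{lem:examples} hold with the same proof.

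\begin{theorem}\label{thm:3d}
For $d=3$, under the assumptions of Theorem~\ref{thm:lower},
\[
 \frac{m^2\kappa^{1/4}}{C\log^{15}m}\le\cost(V,\MM_\kappa)\le C'm^2\kappa^{1/4}\log^2m,
\]
where $C'$ also depends on $\dim V$.
\end{theorem}
\begin{proof}
Extrude each network to one layer of cells. Inequality \eqref{eq:transversal} holds with $e\cdot\xi$ replaced by the component of $\xi$ tangential to a face. So $v$ is again almost affine on each body. Gears and cranks now meet their thick cells along an edge in direction $e_3$, which gives $e_3\cdot\Gamma_t\approx0$ and $e_3\cdot\Gamma_0\approx0$. With this additional relation, the proof of Lemma~\ref{lem:mechanism}(i) applies as before. In part (ii), use the same nodal values on both sides of the layer.

Lemmas~\ref{lem:crossbar}, \ref{lem:response}, \ref{lem:info} and~\ref{lem:test} are unchanged. In the proof of Theorem~\ref{thm:lower}, the sets $R_t$ become boxes, and there is room for $L\ge m^2/(Cw\log^4m)$ networks. In the proof of Theorem~\ref{thm:upper}, the lines $\Sigma_i$ become planes.
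\end{proof}

\section{Consequences for iterative solvers}\label{sec:iter}
We call an iterative method for \eqref{eq:inner} \emph{local} if each step can be carried out with an exchange of at most $m^{d-1}\log^pm$ bits across the interface, for a fixed $p$. The setup counts as one step.

If numbers have a polylogarithmic number of digits, the following operations are local: products with the system matrix, inner products, Jacobi and Gauss--Seidel sweeps in any ordering, line relaxation, and exact solves on each half of $R$. So are the construction and the application of grid transfers and coarse grid matrices with bounded stencils. This covers geometric V-cycles with point or line smoothers, with or without Krylov acceleration, and in particular both inner solvers proposed in \cite{DPS}.

\begin{corollary}\label{cor:local}
Let $d\in\{2,3\}$ and let $m$ be sufficiently large. Suppose that a local method achieves \eqref{eq:tol} within $n$ steps for all media in $\MM$ and all right-hand sides.
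\begin{enumerate}
\item[(i)] For the spaces of Lemma~\ref{lem:examples}(i), $n\ge m/(C\log^{15+p}m)$.
\item[(ii)] For the spaces of Lemma~\ref{lem:examples}(ii) and (iii) with sufficiently small $h_S$,
\[
 n\ge\min\{m,h_S^{-1/2}\}/(C\log^{15+p}m),
\]
where $C$ may also depend on $N$.
\end{enumerate}
\end{corollary}
\begin{proof}
The method defines a protocol with at most $nm^{d-1}\log^pm$ bits. Apply Theorem~\ref{thm:lower} or~\ref{thm:3d}, with $\kappa=m^4$ in (i) and $\kappa=\min\{m^4,(Ch_S)^{-2}\}$ in (ii).
\end{proof}

The small tolerance in \eqref{eq:tol} is not essential. A method that halves the energy error in $n$ steps from any initial guess reaches it in $O(n\log m)$ steps.

Suppose that each step costs at least $n_R\sim m^d$ operations, as a smoothing sweep does. A bound of $O(n_R^\gamma)$ operations that is uniform over $\MM$ then requires
\[
 \gamma\ge1+\frac1d\quad\text{in case (i)},\qquad
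 \gamma\ge1+\frac1{2d}\quad\text{in case (ii) with }h_S\le Ch .
\]
For $d=2$, such a method therefore has no better worst-case exponent in case (i) than nested dissection.

\section{Conclusions}\label{sec:concl}
We have determined, up to logarithms, the communication needed to solve the inner problems of \cite{DPS} for media in $\MM_\kappa$ and $\kappa^{-1/2}$-flexible angular spaces. It exceeds the size of the interface by the factor $\kappa^{1/4}$. Local iterations thus cannot provide the linear complexity assumed there uniformly in the optical parameters and the angular mesh.

The obstruction comes from the angular discretization. In two dimensions, it is absent for the diffusion correction and for piecewise constants on a fixed angular mesh. It appears when the correction space approximates the spherical harmonics of degree two accurately. It is strongest for exact spherical harmonics and for piecewise linear angular elements. For media of high contrast, this suggests building correction spaces on a coarse angular mesh.

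Our bounds are asymptotic, and we have not optimized the logarithmic factors. For the piecewise constant spaces of Lemma~\ref{lem:examples}, the full class $\MM$, $d=2$ and $h_S\ge Ch$, Theorems~\ref{thm:lower} and~\ref{thm:rigid} place the cost between $mh_S^{-1/2}$ and $mh_S^{-1}$ up to logarithms. We do not know the exact exponent in this case. We also do not know whether a similar lower bound holds for media without corner contacts.

\end{document}
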